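\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\game}{\mathfrak{G}}
\newcommand{\strat}{\Delta}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinr}{sinr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\begin{document}

\title[An Exchange Argument for Power Allocation Games]
{An Exchange Argument for Power Allocation Games\\
in Parallel Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Mertikopoulos, Belmega,
Moustakas and Lasaulce that the power allocation game in static parallel
multiple access channels has a unique Nash equilibrium almost surely. We
assume that each channel gain is nonatomic conditionally on the others, as
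happens for independent nonatomic gains and for gains with a joint density.
The proof adds two inequalities and uses the fact that disjoint open
intervals are countable in number. It needs no multipliers, graphs or
dimension counts, and it applies to arbitrary fixed compact convex
constraints on each user's powers. We also shorten the entropy proof of the
companion theorem that, for all positive gains, every interior orbit of the
replicator dynamics converges to an equilibrium.
\end{abstract}

\maketitle

\section{Introduction}

When several wireless users spread their power over the same frequency
bands, each one's signal is noise to the others. To predict what such a
network will do without central control, one wants to know
\emph{a}) that it has an equilibrium;
\emph{b}) that it has only one; and
\emph{c}) that the users can find it from their own measurements.

For the parallel multiple access channel (MAC), the first point follows from
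the convex potential of Perlaza et al.~\cite{PBLD09}. The second is harder:
this potential is usually flat in many directions, and the spectral criteria
of Scutari et al.~\cite{SPB08} typically fail. Mertikopoulos, Belmega,
Moustakas and Lasaulce~\cite{MBML10} nevertheless showed that, for
continuously distributed channel gains, the equilibrium is almost surely
unique. They also settled the third point by means of the replicator
dynamics.

Their uniqueness argument, sketched again in~\cite{MBML12}, goes through the
structure of an equilibrium. It derives water-filling equations from the
Karush--Kuhn--Tucker conditions, encodes the active links in a multigraph,
and multiplies the equations around cycles to show that this graph is almost
surely a forest. It then bounds the dimension of the face containing the
equilibrium, and concludes by general position.\footnote{This last step needs
care. With $3$ users and $A=4$ nodes, the face on which everyone uses only the
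first two nodes meets the dimension bound $A-1$. The potential depends there
on just two linear forms, so it has a flat direction whatever the gains. The
forest property is needed again to exclude such faces.}
The most concise version of this approach that we know is due to Kolumbus,
Levy and Nisan~\cite{KLN23}, for the analogous problem in linear Fisher
markets: multiple equilibria force a cycle of active links, and the
optimality conditions turn that cycle into a nongeneric identity. The MAC
game with two users and two nodes is solved case by case in~\cite{PLD13}.
He et al.~\cite{HCD10} also report almost sure uniqueness for a related
downlink game; we have not compared our proof with theirs.

In this paper we do not examine the structure of an equilibrium at all.
Instead, we raise the gain of one link and exchange an old equilibrium with a
new one. This shows that the link's signal to interference-plus-noise ratio
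(SINR), divided by its gain, cannot decrease. Hence all equilibria agree on
that SINR, except at countably many values of the gain. Since the SINRs
determine the powers, uniqueness follows (Theorem~\ref{thm:unique}). The shape
of the power constraints never enters, and the forest property becomes a
consequence of uniqueness (Corollary~\ref{cor:forest}).

The devices involved are classical. Adding two optimality inequalities is the
basic step of monotone comparative statics~\cite{To78,MS94}, and varying a
parameter of the objective is an established way to obtain generic
uniqueness~\cite{EL76,Cox20}. The general lemma of Cox~\cite{Cox20}, for
absolutely continuous parameters, is particularly close in spirit. Our
contribution is the observation that the normalized SINR reduces this
strategy to one line of algebra in the parallel MAC. No result from these
works is used below.

For convergence (Theorem~\ref{thm:convergence}), we keep the relative entropy
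as a Lyapunov function, following~\cite{MBML10} and the earlier work of
Alvarez, Bolte and Brahic~\cite{ABB04}. Here we claim only a shortcut. By
minimizing the potential \emph{over the closure of the orbit}, we name the
limit at the outset. We then need neither the decrease of the potential along
orbits, nor convergence to the Nash set as an intermediate step, nor a
separate treatment of games with several equilibria.

\subsection*{Notational Conventions}
Users are indexed by $k,\ell\in\{1,\dots,K\}$ and receiving nodes by
$\alpha,\beta\in\{1,\dots,A\}$. A pair $(k,\alpha)$ is a \emph{link}. For
$p\in\R^{KA}$, we write $p_k=(p_{k\alpha})_\alpha$, and $\supp(p)$ is the set
of links with $p_{k\alpha}\neq0$. Angle brackets denote the Euclidean inner
product.

\section{The System Model}

We work in the model of~\cite{PBLD09,MBML10}. Fix bandwidths $b_\alpha>0$,
noise levels $\sigma_\alpha^2>0$ and power budgets $P_k>0$, and let
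$g_{k\alpha}>0$ be the gain of link $(k,\alpha)$. In the game $\game$, user
$k$ picks an allocation from
\[
\strat_k=\Big\{p_k\in\R^A_{\geq0}:\ \sum\nolimits_\alpha p_{k\alpha}=P_k\Big\},
\]
and the profile $p\in\strat=\prod_k\strat_k$ earns that user the rate
\begin{equation}\label{eq:payoff}
u_k(p)=\sum_\alpha b_\alpha\log\big(1+\sinr_{k\alpha}(p)\big),
\qquad
\sinr_{k\alpha}(p)=\frac{g_{k\alpha}p_{k\alpha}}
{\sigma_\alpha^2+\sum_{\ell\neq k}g_{\ell\alpha}p_{\ell\alpha}}.
\end{equation}
A profile is a \emph{Nash equilibrium} if no user $k$ can raise $u_k$ by
changing $p_k$ alone.

The gains $g=(g_{k\alpha})$ are drawn once, before play. Our only
probabilistic assumption is the following.
\begin{enumerate}
\item[(H)] For each link $(k,\alpha)$, the conditional law of $g_{k\alpha}$
given all the other gains almost surely has no atoms.
\end{enumerate}

\begin{remark*}
In~\cite{MBML10} the gains come from a continuous, nonatomic distribution.
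This may be read as asking for a joint density or for independent nonatomic
gains, and (H) holds in both cases. Some condition on the joint law is
unavoidable. Indeed, take $K=A=2$, $b_1=b_2$, $\sigma_1^2=\sigma_2^2$ and
$P_1=P_2=1$, and let all four gains equal the same random variable. Then
$p_1=(\theta,1-\theta)$, $p_2=(1-\theta,\theta)$ is an equilibrium for every
$\theta\in[0,1]$.
\end{remark*}

The potential of~\cite{PBLD09} is the convex function
\begin{equation}\label{eq:potential}
\Phi(p)=-\sum_\alpha b_\alpha\log y_\alpha(p),
\qquad\text{where}\quad
y_\alpha(p)=\sigma_\alpha^2+\sum_\ell g_{\ell\alpha}p_{\ell\alpha}.
\end{equation}
Put $v=-\nabla\Phi$, so that $v_{k\alpha}=b_\alpha g_{k\alpha}/y_\alpha$.
Convexity gives
\begin{equation}\label{eq:tangent}
\langle v(p),p-q\rangle\leq\Phi(q)-\Phi(p)
\qquad\text{for all }p,q\in\R^{KA}_{\geq0}.
\end{equation}

\section{Equilibrium Analysis}

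Until the end of the proof of Theorem~\ref{thm:unique}, each $\strat_k$ may be
any nonempty compact convex subset of $\R^A_{\geq0}$ that does not depend on
the gains.

\subsection{Equilibria as Minimizers}
We start with a standard fact about convex potentials.

\begin{lemma}\label{lem:min}
The Nash equilibria of $\game$ are exactly the minimizers of $\Phi$ on
$\strat$. In particular, an equilibrium exists.
\end{lemma}

\begin{proof}
The sum
$u_k+\Phi=-\sum_\alpha b_\alpha\log(\sigma_\alpha^2+\sum_{\ell\neq k}
g_{\ell\alpha}p_{\ell\alpha})$
does not involve $p_k$. So $p$ is an equilibrium if and only if no single user
can lower $\Phi$, which is true of every minimizer. Conversely, let $p$ be an
equilibrium and let $q\in\strat$. As $p_k$ moves towards $q_k$, the initial
derivative of $\Phi$ is $\langle v_k(p),p_k-q_k\rangle$, and it must be
nonnegative. Summing over $k$ and using~\eqref{eq:tangent}, we get
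$\Phi(q)\geq\Phi(p)$. Minimizers exist because $\strat$ is compact.
\end{proof}

\subsection{Varying a Single Gain}
Fix a link $(k,\alpha)$, freeze the gains of all other links, and write
$\Phi_x$ for the potential when $g_{k\alpha}=x$. The normalized SINR
\[
\tau(p)=\frac{\sinr_{k\alpha}(p)}{x}
=\frac{p_{k\alpha}}{\sigma_\alpha^2+\sum_{\ell\neq k}g_{\ell\alpha}p_{\ell\alpha}}
\]
is a function of $p$ that does not depend on $x$. Factoring its denominator
out of $y_\alpha(p)$ in~\eqref{eq:potential}, we obtain
\begin{equation}\label{eq:split}
\Phi_x(p)=\Phi_0(p)-b_\alpha\log\big(1+x\,\tau(p)\big).
\end{equation}

\begin{lemma}\label{lem:exchange}
If $p$ is an equilibrium for the gain $x$ and $p'$ is an equilibrium for the
gain $x'>x$, then $\tau(p)\leq\tau(p')$.
\end{lemma}

\begin{proof}
Write $\tau=\tau(p)$ and $\tau'=\tau(p')$. By Lemma~\ref{lem:min}, we have
$\Phi_x(p)\leq\Phi_x(p')$ and $\Phi_{x'}(p')\leq\Phi_{x'}(p)$. Add these
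inequalities and substitute~\eqref{eq:split}. The $\Phi_0$ terms cancel, and
exponentiating leaves
\[
0\leq(1+x\tau)(1+x'\tau')-(1+x\tau')(1+x'\tau)=(x'-x)(\tau'-\tau).\qedhere
\]
\end{proof}

This is all that the main theorem requires.

\begin{theorem}\label{thm:unique}
Under \textup{(H)}, the game $\game$ almost surely has exactly one Nash
equilibrium. This holds for the simplices $\strat_k$ and, more generally, for
any fixed nonempty compact convex strategy sets in $\R^A_{\geq0}$.
\end{theorem}

\begin{proof}
Let $N_{k\alpha}$ be the set of gain matrices for which two equilibria have
different values of $\sinr_{k\alpha}$.\footnote{This set is Borel. The triples
$(g,p,q)$ in which $p$ and $q$ minimize $\Phi$ and have different
$\sinr_{k\alpha}$ form the intersection of a closed and an open subset of
$(0,\infty)^{KA}\times\strat^2$. This intersection is $\sigma$-compact, and
hence so is its projection $N_{k\alpha}$.}
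Freeze all gains but $x=g_{k\alpha}$. For each $x$ that puts $g$ in
$N_{k\alpha}$, choose equilibria $p,q$ with $\tau(p)<\tau(q)$. By
Lemma~\ref{lem:exchange}, the open intervals $(\tau(p),\tau(q))$ belonging to
different values of $x$ are disjoint. Each contains a rational number, so
there are only countably many such $x$. By (H), the event $N_{k\alpha}$ has
conditional probability zero given the other gains, and hence probability
zero.

There are finitely many links, so almost surely all equilibria have the same
SINR on every link. But the SINRs determine the profile, because
\[
\frac{\sigma_\alpha^2}{y_\alpha}
=1-\sum_\ell\frac{\sinr_{\ell\alpha}}{1+\sinr_{\ell\alpha}}
\qquad\text{and}\qquad
\frac{g_{k\alpha}p_{k\alpha}}{y_\alpha}
=\frac{\sinr_{k\alpha}}{1+\sinr_{k\alpha}}.
\]
The first identity gives $y_\alpha$, and the second then gives $p_{k\alpha}$.
\end{proof}

We now return to the simplices. Although we have no further need for it, the
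structural result on which~\cite{MBML10} is based can be recovered from the
theorem by the usual device of shifting mass around a cycle.

\begin{corollary}\label{cor:forest}
Under \textup{(H)}, the support of the equilibrium $q$ is almost surely a
forest in the bipartite graph of users and nodes. In particular, $q$ almost
surely lies on a face of $\strat$ of dimension at most $A-1$.
\end{corollary}

\begin{proof}
Since $q$ minimizes $\Phi$, the quantity $v_{k\alpha}(q)$ takes a common value
$\lambda_k>0$ on the links that user $k$ employs. Suppose that $\supp(q)$
contains a cycle. Label its links alternately by $\epsilon_{k\alpha}=\pm1$,
label all other links by $0$, and set
$z_{k\alpha}=\epsilon_{k\alpha}/\lambda_k$. Then $\sum_\alpha z_{k\alpha}=0$
and
$\sum_k g_{k\alpha}z_{k\alpha}=b_\alpha^{-1}y_\alpha(q)\sum_k\epsilon_{k\alpha}=0$.
So $q+\theta z$ is a second minimizer in $\strat$ for small $\theta>0$, an
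event of probability zero. Finally, a forest on $K+A$ vertices has at most
$K+A-1$ edges, and the smallest face containing $q$ has dimension
$|\supp(q)|-K$.
\end{proof}

\section{Convergence to Equilibrium}

The learning scheme of~\cite{MBML10} is the replicator equation
\begin{equation}\label{eq:RD}
\dot p_{k\alpha}=p_{k\alpha}\big(v_{k\alpha}(p)-\bar v_k(p)\big),
\qquad
\bar v_k(p)=P_k^{-1}\sum\nolimits_\beta p_{k\beta}v_{k\beta}(p).
\end{equation}
Its right-hand side is smooth near $\strat$. Along a solution,
$p_{k\alpha}(t)$ equals $p_{k\alpha}(0)$ times an exponential, so signs and
supports never change. The total $S_k=\sum_\alpha p_{k\alpha}$ obeys
$\dot S_k=\bar v_k\,(P_k-S_k)$, so it stays at $P_k$. An orbit that starts in
the compact set $\strat$ therefore exists for all $t\geq0$, and it remains in
the face
\[
\strat^0=\{q\in\strat:\ \supp(q)\subseteq\supp(p(0))\}.
\]
This face is a product of simplices, and we write $\game^0$ for the
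\emph{reduced game} played on it. Note that $q\in\strat$ belongs to $\strat^0$
exactly when the relative entropy
\begin{equation}\label{eq:KL}
H_q(p)=\sum_{(k,\alpha)\in\supp(q)}q_{k\alpha}\log\frac{q_{k\alpha}}{p_{k\alpha}}
\end{equation}
is finite at $p=p(0)$.

The next statement contains both the convergence theorem of~\cite{MBML10} and
the proposition on reduced games that accompanies it. It is proved in
Appendix~\ref{apx:convergence}.

\begin{theorem}\label{thm:convergence}
For all positive gains and every $p(0)\in\strat$, the solution
of~\eqref{eq:RD} converges to a Nash equilibrium $p^*$ of $\game^0$. If
$H_q(p(0))<\infty$ for some equilibrium $q$ of $\game$, as is the case for
every interior $p(0)$, then $p^*$ is an equilibrium of $\game$. In particular,
$p^*=q$ if this $q$ is the only equilibrium of $\game$.
\end{theorem}

\begin{remark*}
Theorem~\ref{thm:unique} applies to each of the finitely many faces of
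$\strat$. Under (H), therefore, almost surely every reduced game has a unique
equilibrium, and the limit $p^*$ depends on $p(0)$ only through its support.
\end{remark*}

\section{Conclusions}

Almost sure uniqueness in the parallel MAC game comes down to two facts: each
gain enters the potential through the single number $\tau(p)$, and these
numbers together determine $p$. This is why spectral masks, or user-specific
sets of nodes, cost nothing extra in Theorem~\ref{thm:unique}. The cycle
method retains one advantage, in that it confines the exceptional gains to
explicit hypersurfaces, whereas the exchange argument shows that they have
probability zero without locating them. We have not addressed rates of
convergence, for which we refer to~\cite{MBML12}.

\appendix

\section{Proof of Convergence}\label{apx:convergence}

For $a,c>0$, the inequality $\log w\leq w-1$ at $w=\sqrt{c/a}$ gives
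$a\log(a/c)\geq2a-2\sqrt{ac}$. All profiles in $\strat$ have the same total
power, so summing over links yields the familiar bound
\begin{equation}\label{eq:hellinger}
H_q(p)\geq\sum_{k,\alpha}\big(\sqrt{p_{k\alpha}}-\sqrt{q_{k\alpha}}\big)^2
\qquad\text{for all }p,q\in\strat.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Let $p^*$ minimize $\Phi$ over the closure of the orbit $\{p(t):t\geq0\}$,
which is a compact subset of $\strat^0$. For every $q\in\strat^0$, the
function $H_q(p(t))$ is finite, and \eqref{eq:RD} and~\eqref{eq:tangent} give
\begin{equation}\label{eq:descent}
\begin{split}
\frac{d}{dt}H_q(p(t))
&=-\sum_{k,\alpha}q_{k\alpha}\big(v_{k\alpha}(p(t))-\bar v_k(p(t))\big)
=\big\langle v(p(t)),\,p(t)-q\big\rangle\\
&\leq\Phi(q)-\Phi(p(t))\leq\Phi(q)-\Phi(p^*).
\end{split}
\end{equation}
The last expression is constant in time. It cannot be negative, since
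$H_q(p(t))\geq0$ for all $t\geq0$. Thus $p^*$ minimizes $\Phi$ on $\strat^0$,
and it is an equilibrium of $\game^0$ by Lemma~\ref{lem:min}.

Taking $q=p^*$ in~\eqref{eq:descent} shows that $H_{p^*}(p(t))$ is
nonincreasing. Its infimum is $0$, because the orbit comes arbitrarily close
to $p^*$, where $H_{p^*}$ is continuous and vanishes. Hence
$H_{p^*}(p(t))\to0$, and $p(t)\to p^*$ by~\eqref{eq:hellinger}.

Finally, if $q$ is an equilibrium of $\game$ with $H_q(p(0))<\infty$, then
$q\in\strat^0$, so $\Phi(p^*)\leq\Phi(q)=\min_\strat\Phi$. By
Lemma~\ref{lem:min}, $p^*$ is an equilibrium of $\game$.
\end{proof}

\end{document}
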